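# Exact Minimax Rates for Dynamic Regret in Proper Online Learning with Strongly Convex and Exp-concave Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

We study *universal dynamic regret* with curved losses in a *proper learning* setup. Baby and Wang [4] obtained the rate $\tilde O(n^{1/3}P_n^{2/3}\vee 1)$ for strongly convex losses in fixed dimension, where $n$ is the horizon and $P_n$ is the path length of the comparator. Later work found the right powers of the dimension $d$, but its bounds still multiply the path length term by a power of $\log n$. We remove that factor. On any compact convex set, and against all comparator sequences simultaneously, we obtain regret $O(\log n+n^{1/3}P_n^{2/3})$ for strongly convex losses and $O(d\log(e+n/d^2)+d^{1/3}n^{1/3}P_n^{2/3})$ for exp-concave losses. Together with lower bounds, this determines the minimax dynamic regret up to *universal constants* for every horizon, dimension and path length. The algorithm uses one gradient per round. It averages logarithmically many Newton-type learners, each of which enlarges its step size when a statistic of its own drift crosses a threshold.

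## 1 Introduction

Online convex optimization is a game played over rounds $t\in[n]:=\{1,\dots,n\}$. A learner picks $x_t$ in a convex set $\mathcal W\subset\mathbb R^d$, and an adversary answers with a convex loss $f_t$. The learner is called proper because its decisions stay in $\mathcal W$. In a changing environment it is judged by its dynamic regret [25] against a sequence $u_1,\dots,u_n\in\mathcal W$, and guarantees are stated through the path length of that sequence:

$$
R_n(u_{1:n}):=\sum_{t=1}^n \big(f_t(x_t)-f_t(u_t)\big),\qquad P_n:=\sum_{t=2}^n\|u_t-u_{t-1}\|_2 .
$$

For convex losses the minimax rate is known up to constants: it is $\sqrt{n(1+P_n)}$ [22]. For strongly convex and exp-concave losses, Baby and Wang [3, 4] discovered the faster rate $n^{1/3}P_n^{2/3}$, up to factors of $d$ and $\log n$. The powers of $d$ have since been settled [19, 20, 14], but the logarithms have remained. Table 1 summarizes these results.

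| Losses | Reference | Order of the regret bound |
|---|---|---|
| Strongly convex | Baby and Wang [4] | $(d+d^{2/3}n^{1/3}P_n^{2/3})\,\mathrm{polylog}\,n$ |
| | Wang et al. [19] | $\log n+n^{1/3}P_n^{2/3}\log^{4/3}n$ |
| | **Corollary 5** | $\log n+n^{1/3}P_n^{2/3}$ |
| Exp-concave | Zhang et al. [24] | $d\log n+d\,n^{1/3}P_n^{2/3}\log n$ |
| | Wang et al. [19] | $d\log n+d^{2/3}n^{1/3}P_n^{2/3}\log^{4/3}n$ |
| | Li et al. [14] | $d\log^2 n+d^{1/3}n^{1/3}P_n^{2/3}\log^{4/3}n$ |
| | **Corollary 8** | $d\log(e+n/d^2)+d^{1/3}n^{1/3}P_n^{2/3}$ |

*Table 1: Proper learning with fixed diameter, gradient bound and curvature. The first row is converted from $L_1$ path length.*

This paper closes the remaining gap. Its contributions are as follows.

- For strongly convex losses, we give a dimension-free bound with no logarithm on the path length term (Corollary 5). The same improvement holds in the two settings of [4]: squared loss games (Theorem 1) and $L_1$ path length (Corollary 7).
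- For exp-concave losses, we improve both terms of the best known bound (Corollary 8). We also lower the arithmetic per round, apart from projections, from $O(d^3\log^2 n)$ to $O(d^2\log(dn))$.
- We determine the minimax regret of both classes up to universal constants (Theorem 10). This includes the logarithmic term and the range $n<d^2$.

**Notes on scope.** The gain over [19, 14] is polylogarithmic, and Theorem 10 shows that only constants are left to gain. We have not optimized our constants, and they are large. The algorithm is new, and we make no claim that the Strongly Adaptive methods studied in [4] satisfy the same bounds.

## 2 Related Work

We describe the closest results and the origin of the ingredients we use.

**Dynamic regret with curved losses.** The analyses in [3, 4] apply the KKT conditions of an offline problem to Follow-the-Leading-History [12]. Mixability gives another route [24, 23]. Wang et al. [19] reduce dynamic regret to switching regret, and Wang, Zhao and Zhou [20] reduce it to interval regret on a larger domain. Both reductions are dimension-free for strongly convex losses.

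The closest work is that of Li et al. [14], who prove that $d^{1/3}$ is the right factor for exp-concave losses. They floor the covariance of a second-order learner, control comparator movement through the square root of a potential, and pay for restarts with negative regret. Our cap is a rank-one substitute for their floor, and we also work with square roots of potentials. Offsetting per-interval costs by negative terms is already central to [4]. The new elements here are the drift statistic and its analysis, which make restarts unnecessary.

**Non-parametric regression.** Offline estimation over total variation balls has a minimax rate free of logarithms [7]. For scalar squared loss and a fixed variation budget, the exponent $1/3$ follows non-constructively from [17]. Data-driven restarts were used for the stochastic forecasting problem in [2], at a polylogarithmic cost.

**Step size control and aggregation.** Our base learner modifies Online Gradient Descent and the Online Newton Step [11]. Inflating or resetting a covariance matrix is a classical device in recursive least squares [10], and discounted Newton steps are analysed in [21]. In stochastic approximation, step sizes have been driven by correlations between steps [13] and by the distance from a reference point [16]. Sharing one gradient among several learners through quadratic surrogates follows MetaGrad [18].

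**Lower bounds.** Logarithmic static lower bounds appear in [1, 8, 15], and our use of the van Trees inequality follows [8]. Block constructions for the path length term appear in [2, 3]. Their extension to losses that involve one coordinate per round, with a variable number of active coordinates, is in [14]. Our lower bound combines these constructions and tracks all the parameters.

## 3 A first case: Squared loss games

We begin with the game behind Theorem 1 of [4].

- At time $t$ the learner predicts $x_t\in[-B,B]$.
- The adversary chooses a label $y_t\in[-Y,Y]$.
- The learner pays $(y_t-x_t)^2$.

**Theorem 1.** *There is a learner, using $O(\log n)$ operations per round, such that for every $C_n\ge0$ and every $u_{1:n}\in[-B,B]^n$ with $\sum_{t=2}^n|u_t-u_{t-1}|\le C_n$,*

$$
\sum_{t=1}^n\big((y_t-x_t)^2-(y_t-u_t)^2\big)\le (Y+B)^2\big(80\log(1+n)+824\big)+92\,(Y+B)^{4/3}n^{1/3}C_n^{2/3}.
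$$

**Remark 2 (adaptivity and tightness).** The learner is not told $C_n$. For $B=Y=1$ and $C_n\le 2n$, the instances of Appendix D (with $d=1$, $H=D=2$, $G=16$) force regret $\Omega(\log(en)+n^{1/3}C_n^{2/3})$ even on a learner that knows $C_n$. So adapting to $C_n$ costs only a constant factor.

### 3.1 Key insight behind Theorem 1

This subsection is informal. Suppose that an analysis cuts time into pieces and uses a fresh learner on each. Every piece then costs $\log n$, because the new learner must locate the comparator from scratch. Most of that work is wasted, since the previous learner was usually close already.

Consider instead a single run of gradient descent, with iterate $w$ and inverse step size $a$, where $a$ grows over time up to a cap $\kappa$. The usual potential is $\frac a2(u-w)^2$. When the comparator moves by $\Delta$, it changes by about $a|u-w||\Delta|$. The optimal rate needs a charge of order $\sqrt\kappa|\Delta|$, and the learner cannot see whether $|u-w|$ is small enough for that.

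We therefore subtract the same potential centred at an *anchor* $y$ that trails the iterate. The difference is affine in $u$, with slope $a|w-y|$, and this slope is observable. While $a(w-y)^2\le\theta^2$, a move costs at most $\theta\sqrt\kappa|\Delta|$.

When the threshold is reached, the learner moves the anchor to $w$ and divides $a$ by a constant. This costs $O(1)$ instead of $\log n$. At that moment the iterate has gained about $\theta^2/2$ over the anchor, which covers the cost if $\theta$ is a large constant. Any error that the anchor passes on shrinks geometrically, because $a$ was divided.

## 4 One algorithm for both kinds of curvature

Write $\|\cdot\|$ for the Euclidean norm and $\|v\|_A^2:=v^\top Av$. After playing $x_t$, the learner sees one subgradient $g_t$ of $f_t$ at $x_t$.

**Assumption A1.** The set $\mathcal W$ is compact and convex with diameter at most $D$, and $\|g_t\|\le G$ for all $t$.

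**Assumption A2.** For some $0<\beta\le 1/(GD)$, all $t$ and all $u\in\mathcal W$,

$$
f_t(u)-f_t(x_t)\ \ge\ \ell_t(u):=g_t^\top(u-x_t)+\frac\beta2\|u-x_t\|_{M_t}^2 , \tag{1}
$$

where one of the following two modes is used throughout.

- *Scalar mode:* $M_t=\|g_t\|^2I$ and $r:=1$.
- *Matrix mode:* $M_t=g_tg_t^\top$ and $r:=d$.

Strongly convex losses fit the first mode, and exp-concave losses fit the second. Set

$$
\mu:=\frac\beta8,\qquad Q_t:=\mu M_t,\qquad \theta:=8\sqrt{r/\mu},\qquad \lambda:=\frac r{\mu D^2}.
$$

Figure 1 gives the base learner, which we call Drift-Triggered Newton (DTN).

> **DTN($\kappa$).** Input: a cap $\kappa>0$. Start with any $w_1\in\mathcal W$, $A_1=\min\{\lambda,\kappa\}I$, $z_1=0\in\mathbb R^d$ and $Z_1=0$.
>
> In round $t$, propose $w_t$, receive $\ell_t$, and put $h_t=\nabla\ell_t(w_t)$.
>
> 1. *Step.* Let $\bar A_t=A_t+Q_t$ and
> $$w_{t+1}=\operatorname*{argmin}_{w\in\mathcal W}\Big\{h_t^\top w+\tfrac12\|w-w_t\|^2_{\bar A_t}\Big\},\qquad \delta_t=w_{t+1}-w_t .$$
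> 2. *Drift.* Let $z_t^+=\bar A_t^{-1}A_tz_t+\delta_t$ and $Z_t^+=Z_t+2z_t^\top A_t\delta_t+\|\delta_t\|_{\bar A_t}^2$.
> 3. *Cap.* Define $A_t^+$ by $(A_t^+)^{-1}=\bar A_t^{-1}+\kappa^{-1}I-(\kappa I+Q_t)^{-1}$.
> 4. *Test.* If $Z_t^+<\theta^2$, set $(A_{t+1},z_{t+1},Z_{t+1})=(A_t^+,z_t^+,Z_t^+)$. Otherwise *shrink*: set $(A_{t+1},z_{t+1},Z_{t+1})=(A_t^+/256,\,0,\,0)$.

*Figure 1: The base learner. The anchor of Section 3.1 is $w_t-z_t$. A shrink does not change the iterate.*

The full algorithm, **EW-DTN**, runs DTN($2^k\lambda$) for every integer $k$ with $|k|\le K:=\lceil\log_2(64r^2n)\rceil$. If $w_t^k$ is the proposal of copy $k$, the algorithm plays

$$
x_t=\sum_k\pi_t^kw_t^k\in\mathcal W,\qquad \pi_t^k\propto 2^{-|k|}\exp\Big(-\frac\beta4\sum_{s<t}\ell_s(w_s^k)\Big),\qquad \sum_k\pi_t^k=1 .
$$

Our main result is the following.

**Theorem 3.** *Suppose A1 and A2 hold, and let $V_n:=\max\{\sum_{t=1}^n\|g_t\|^2,\ (\beta D)^{-2}\}$. For every $u_{1:n}\in\mathcal W^n$, EW-DTN satisfies*

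$$
R_n(u_{1:n})\ \le\ \frac r\beta\left(20\log\Big(1+\frac{\beta^2D^2V_n}{r^2}\Big)+206\right)+36\Big(\frac{rV_n}\beta\Big)^{1/3}P_n^{2/3}.
$$

**Remark 4 (inputs and running time).** Neither $P_n$ nor $V_n$ is an input, and $n$ enters only through the number of copies. The quantity $V_n$ can be much smaller than $nG^2$.

In scalar mode all matrices are multiples of $I$. Each copy then needs $O(d)$ operations and one Euclidean projection per round. In matrix mode,

$$
\kappa^{-1}I-(\kappa I+Q_t)^{-1}=\frac{\mu\, g_tg_t^\top}{\kappa(\kappa+\mu\|g_t\|^2)} ,
$$

so Steps 1 and 3 are rank-one updates. By the Sherman–Morrison formula, each copy needs $O(d^2)$ operations and one Mahalanobis projection per round.

### 4.1 Road map for the proof of Theorem 3

The complete proof is in Appendix B. Fix one copy, and let $J$ be its number of shrinks. The shrinks cut $[n]$ into *epochs*. We never need to bound $J$.

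Lemmas 17 and 18 handle the usual stability terms by a log-determinant argument. The cap adds $2V_n/\kappa$ to their sum, and each shrink adds at most $\theta^2/4$.

Lemma 19 is the central step. It follows the $2\times2$ Gram matrix of the vectors "comparator minus anchor" and "iterate minus anchor". Changing the metric would normally lose part of this matrix, so we keep the lost part as a positive semidefinite remainder. Step 2 is designed so that one diagonal entry of the total is exactly $Z_t$. The other diagonal entry grows only through comparator movement and through the terms $\|u_t-w_t\|_{Q_t}^2$, which the curvature of the losses pays for. Each completed epoch then contributes a negative term of at least $\theta^2/2$ in size.

After summing over epochs, the coefficient of $J$ is negative. Apart from the static term, what remains is of order $V_n/\kappa+P_n\sqrt{r\kappa/\beta}$ (Lemma 20). Exponential weighting competes with the best $\kappa$, at a price that is paid only once.

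## 5 Performance guarantees for strongly convex losses

The proofs for this section and the next are in Appendix C.

### 5.1 General convex decision sets

**Corollary 5.** *Let each $f_t$ be $H$-strongly convex on a compact convex set $\mathcal W$, with subgradients of norm at most $G$. Run EW-DTN in scalar mode with $D=2G/H$ and $\beta=H/(2G^2)$. For every $u_{1:n}\in\mathcal W^n$,*

$$
R_n(u_{1:n})\le\frac{G^2}H\big(40\log(1+n)+412\big)+46\Big(\frac{G^4n}H\Big)^{1/3}P_n^{2/3}.
$$

**Remark 6 (improvements).** Theorem 3 of [19] has the same form with an extra factor $(1+\log n)^{4/3}$ on the second term. As in [4, 19], the losses need not be smooth.

### 5.2 Box decision sets and $L_1$ path length

Baby and Wang measure gradients in $L_\infty$ and movement in $L_1$. Their bound can be sharpened in that geometry too.

**Corollary 7.** *Let each $f_t$ be $H$-strongly convex on $[-B,B]^d$, with subgradients bounded by $G_\infty$ in $L_\infty$ norm. Running one univariate EW-DTN per coordinate gives*

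$$
R_n(u_{1:n})\le\frac{dG_\infty^2}H\big(40\log(1+n)+412\big)+46\Big(\frac{dG_\infty^4n}H\Big)^{1/3}C_n^{2/3}
$$

*for every sequence in the box with $\sum_{t=2}^n\|u_t-u_{t-1}\|_1\le C_n$. If decisions and comparators are restricted to a closed convex subset of the box, a proper learner attains this bound with $2G_\infty$ in place of $G_\infty$.*

## 6 Performance guarantees for exp-concave losses

A loss $f$ is $\alpha$-exp-concave if $e^{-\alpha f}$ is concave.

**Corollary 8.** *Let $\mathcal W$ be compact and convex with diameter at most $D_0$. Let each $f_t$ be $\alpha$-exp-concave on $\mathcal W$, with gradients of norm at most $G$. Run EW-DTN in matrix mode with $\beta=\frac12\min\{\alpha,1/(4GD_0)\}$ and $D=1/(\beta G)$. For every $u_{1:n}\in\mathcal W^n$,*

$$
R_n(u_{1:n})\le\frac d\beta\Big(20\log\big(1+n/d^2\big)+206\Big)+36\Big(\frac{dG^2n}\beta\Big)^{1/3}P_n^{2/3}.
$$

**Remark 9 (improvements).** Relative to Theorem 4.1 of [14], the first term is smaller by a factor of order at least $\log n$, and the second by a factor of order $\log^{4/3}n$. The algorithm stores $O(\log(dn))$ matrices instead of $O(\log^2n)$, and its matrix updates need no eigendecomposition.

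## 7 The minimax rate

Fix $G,D,\alpha>0$ with $\alpha GD\le1$. We consider two classes of problems, both with gradients bounded by $G$.

- **(SC)** $\mathcal W\subset\mathbb R^d$ is any fixed compact convex set of diameter $D$. The losses are $H$-strongly convex with $H=\alpha G^2$. Put $r=1$.
- **(EC)** $\mathcal W\subset\mathbb R^d$ is a Euclidean ball of diameter $D$. The losses are $\alpha$-exp-concave. Put $r=d$.

Class (SC) is empty unless $\alpha GD\le2$, so the restriction on $\alpha GD$ is mild there. Let $\mathfrak R_n(P)$ be the infimum, over possibly randomized learners, of the worst-case expected regret over loss sequences in the class and comparators with $P_n\le P$.

**Theorem 10.** *Let $n,d\ge1$ and $0\le P\le nD$. Put $N:=n(\alpha GD)^2$ and $p:=P/D$. In both classes,*

$$
\mathfrak R_n(P)\ \asymp\ \frac1\alpha\min\left\{\sqrt{N(1+p)},\ \ r\log\Big(e+\frac N{r^2}\Big)+(rN)^{1/3}p^{2/3}\right\},
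$$

*where $\asymp$ hides only universal constants. The upper bound is attained by a deterministic proper learner that does not know $P$ and queries one gradient per round.*

**Remark 11 (the two regimes).** The proof in Appendix D shows that the first entry gives the rate when $N\le r^2(1+p)$, and the second gives it otherwise. Li et al. [14] obtained the exp-concave case up to polylogarithmic factors, for fixed $G,D,\alpha$ and $n\gtrsim d^2$. They asked whether one gradient per round suffices for all path lengths. Theorem 10 shows that it does.

## 8 Conclusion and future work

We determined the minimax dynamic regret for strongly convex and exp-concave losses up to universal constants, using an efficient proper algorithm. The main step was to replace restarts by constant-factor changes of the step size, triggered by the learner's own drift.

We do not know the sharp constants, or the exact dependence on $\alpha$ in the exp-concave class when $\alpha GD$ is large. It is also open whether a single learner, with no pool of caps, can attain these rates.

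## References

[1] J. Abernethy, P. Bartlett, A. Rakhlin and A. Tewari. Optimal strategies and minimax lower bounds for online convex games. COLT, 2008.

[2] D. Baby and Y.-X. Wang. Online forecasting of total-variation-bounded sequences. NeurIPS, 2019.

[3] D. Baby and Y.-X. Wang. Optimal dynamic regret in exp-concave online learning. COLT, 2021.

[4] D. Baby and Y.-X. Wang. Optimal dynamic regret in proper online learning with strongly convex losses and beyond. AISTATS, 2022. arXiv:2201.08905.

[5] N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

[6] A. Cutkosky and F. Orabona. Black-box reductions for parameter-free online learning in Banach spaces. COLT, 2018.

[7] D. Donoho and I. Johnstone. Minimax estimation via wavelet shrinkage. *Annals of Statistics*, 1998.

[8] P. Gaillard, S. Gerchinovitz, M. Huard and G. Stoltz. Uniform regret bounds over $\mathbb R^d$ for the sequential linear regression problem with the square loss. ALT, 2019.

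[9] R. Gill and B. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1995.

[10] G. Goodwin and K. Sin. *Adaptive Filtering Prediction and Control*. Prentice-Hall, 1984.

[11] E. Hazan, A. Agarwal and S. Kale. Logarithmic regret algorithms for online convex optimization. *Machine Learning*, 2007.

[12] E. Hazan and C. Seshadhri. Adaptive algorithms for online decision problems. ECCC, 2007.

[13] H. Kesten. Accelerated stochastic approximation. *Annals of Mathematical Statistics*, 1958.

[14] Y. Li, W. Wu, H. Zhang, Q. Wang, C. Zhang, C. Zheng, C. Fang, H. Li and Z. Lin. Dimension-optimal dynamic regret in exp-concave online learning. arXiv:2610.20187, 2026.

[15] J. Mayo, H. Hadiji and T. van Erven. Scale-free unconstrained online learning for curved losses. COLT, 2022.

[16] S. Pesme, A. Dieuleveut and N. Flammarion. On convergence-diagnostic based step sizes for stochastic gradient descent. ICML, 2020.

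[17] A. Rakhlin and K. Sridharan. Online non-parametric regression. COLT, 2014.

[18] T. van Erven and W. Koolen. MetaGrad: multiple learning rates in online learning. NeurIPS, 2016.

[19] Y. Wang, W. Yang, S. Yang, W. Jiang, Y. Wan and L. Zhang. From switching to dynamic regret: a simple reduction via unbiased random sequences. arXiv:2609.20968, 2026.

[20] Y.-H. Wang, P. Zhao and Z.-H. Zhou. On the relation between interval regret and dynamic regret. arXiv:2609.34423, 2026.

[21] J. Yuan and A. Lamperski. Trading-off static and dynamic regret in online least-squares and beyond. arXiv:1909.03118, 2019.

[22] L. Zhang, S. Lu and Z.-H. Zhou. Adaptive online learning in dynamic environments. NeurIPS, 2018.

[23] Y.-J. Zhang, Y.-X. Wang, P. Zhao and K. Jamieson. Universal dynamic portfolios. arXiv:2609.34643, 2026.

[24] Y.-J. Zhang, P. Zhao and M. Sugiyama. Non-stationary online learning for curved losses: improved dynamic regret via mixability. ICML, 2025.

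[25] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML, 2003.

## Appendix A. Preliminaries

We use four known results. Theorem 3 needs only the first.

**Proposition 12** ([5, Section 3.3]). *Let $\ell_1,\ell_2,\dots$ be $\eta$-exp-concave on $\mathcal W$. Let $x_t$ be the average of points $w_t^k\in\mathcal W$ under weights proportional to $\pi^k\exp(-\eta\sum_{s<t}\ell_s(w_s^k))$, where $\pi$ is a probability vector. Then for every $k$,*

$$\sum_{t=1}^n\big(\ell_t(x_t)-\ell_t(w_t^k)\big)\le\eta^{-1}\log(1/\pi^k).$$

This holds for each realized sequence, so $\ell_t$ may depend on $x_t$.

**Proposition 13** ([11, Lemma 3]). *Let $f_t$ be $\alpha$-exp-concave, with gradients bounded by $G$, on a convex set of diameter at most $D_0$. Then (1) holds with $M_t=g_tg_t^\top$ for every $0<\beta\le\frac12\min\{\alpha,1/(4GD_0)\}$.*

**Proposition 14** ([22]). *For convex losses with gradients bounded by $G'$ on a compact convex set of diameter at most $D$, the deterministic proper algorithm Ader has regret $O(G'\sqrt{nD(D+P_n)})$ against all comparator sequences simultaneously. The hidden constant is universal.*

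**Proposition 15** (van Trees inequality [9]). *Let $\vartheta$ have density $b^{-1}\cos^2(\pi\vartheta/(2b))$ on $[-b,b]$, where $b\le1/2$. Given $\vartheta$, draw $j\ge0$ independent signs with mean $\vartheta$. Every estimator of $\vartheta$ based on these signs and on independent randomness has mean squared error at least $(4j/3+\pi^2/b^2)^{-1}$.*

Here $\pi^2/b^2$ is the Fisher information of the prior, and each sign has information $1/(1-\vartheta^2)\le4/3$.

## Appendix B. Proofs for Section 4

**Notation.** Fix $u_{1:n}\in\mathcal W^n$ and put $u_0:=u_1$. Let

$$
\nu:=\beta^2D^2V_n\in[1,n],\qquad L:=\log(1+\nu/r^2),\qquad \Lambda(A):=\frac rd\log\det A .
$$

In both modes $\frac rd\operatorname{tr}Q_t=\mu\|g_t\|^2$. Lemmas 17–20 concern one copy DTN($\kappa$), and $J$ is its number of shrinks in rounds $1,\dots,n$.

**Lemma 16 (surrogates).** *Let $w\in\mathcal W$ and $h=\nabla\ell_t(w)$. Then $\|h\|\le2\|g_t\|$, and in matrix mode $h$ is a multiple of $g_t$. The function $\ell_t$ is $\beta/4$-exp-concave on $\mathcal W$. For all $u\in\mathcal W$,*

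$$
f_t(x_t)-f_t(u)\le\ell_t(x_t)-\ell_t(u),\qquad \ell_t(w)-\ell_t(u)=h^\top(w-u)-4\|u-w\|_{Q_t}^2 . \tag{2}
$$

*Proof.* We have $h=g_t+\beta M_t(w-x_t)$, and the second summand has norm at most $\beta\|g_t\|^2D\le\|g_t\|$. This proves the claims about $h$. It follows that $hh^\top\preceq4M_t$ in both modes. Hence $\nabla^2\ell_t=\beta M_t\succeq\frac\beta4hh^\top$, which gives exp-concavity.

The inequality in (2) is (1) together with $\ell_t(x_t)=0$. The identity is the Taylor expansion of the quadratic $\ell_t$ at $w$, since $\frac\beta2M_t=4Q_t$. ∎

**Lemma 17 (the cap).** *For all $t$, we have $0\prec A_t\preceq\kappa I$ and $0\prec A_t^+\preceq\bar A_t$. Moreover,*

$$
\sum_{t=1}^n\big(\Lambda(\bar A_t)-\Lambda(A_t)\big)\le rL+\frac{\mu V_n}\kappa+Jr\log256 .
$$

*Proof.* Let $E_t:=\kappa^{-1}I-(\kappa I+Q_t)^{-1}\succeq0$. Suppose $0\prec A_t\preceq\kappa I$, which holds for $t=1$. Since $(A_t^+)^{-1}=\bar A_t^{-1}+E_t$, we get $0\prec A_t^+\preceq\bar A_t$. Since $\bar A_t\preceq\kappa I+Q_t$, we also get $(A_t^+)^{-1}\succeq\kappa^{-1}I$. Thus $0\prec A_{t+1}\preceq A_t^+\preceq\kappa I$, which completes the induction.

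Next,

$$
\log\frac{\det\bar A_t}{\det A_t^+}=\log\det\big(I+\bar A_t^{1/2}E_t\bar A_t^{1/2}\big)\le\operatorname{tr}(\bar A_tE_t)\le\operatorname{tr}\big((\kappa I+Q_t)E_t\big)=\frac{\operatorname{tr}Q_t}\kappa .
$$

So Step 3 lowers $\Lambda$ by at most $\mu\|g_t\|^2/\kappa$. A shrink lowers it by $r\log256$. By telescoping, the sum in the lemma is at most

$$\Lambda(A_{n+1})-\Lambda(A_1)+\mu V_n/\kappa+Jr\log256 .$$

If $\kappa\le\lambda$, then $A_{n+1}\preceq\kappa I=A_1$, and the first difference is nonpositive. Otherwise $A_1=\lambda I$ and $A_{n+1}\preceq\lambda I+\sum_tQ_t$. The AM–GM inequality for the eigenvalues then gives

$$\Lambda(A_{n+1})-\Lambda(A_1)\le r\log\Big(1+\frac{\mu V_n}{r\lambda}\Big)=r\log\Big(1+\frac\nu{64r^2}\Big)\le rL. \qquad ∎$$

**Lemma 18 (one step).** *Let $e_t:=u_t-w_t$ and $\varepsilon_t:=\frac12\|h_t\|^2_{\bar A_t^{-1}}$. Then $\|\delta_t\|_{\bar A_t}\le\theta/4$, and*

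$$
h_t^\top(w_t-u_t)-\varepsilon_t\le e_t^\top\bar A_t\delta_t-\tfrac12\|\delta_t\|_{\bar A_t}^2 , \tag{3}
$$

$$
\sum_{t=1}^n\varepsilon_t\le\frac{16rL}\beta+\frac{2V_n}\kappa+\frac{J\theta^2}4 . \tag{4}
$$

*Proof.* In scalar mode $\bar A_t$ is a multiple of $I$, and in matrix mode $h_t$ is a multiple of $g_t$. In either case Lemma 16 gives $\varepsilon_t\le2\|g_t\|^2_{\bar A_t^{-1}}$. Also,

$$\mu\|g_t\|^2_{\bar A_t^{-1}}=1-\exp\big(\Lambda(A_t)-\Lambda(\bar A_t)\big).$$

This is immediate in scalar mode, and it is the matrix determinant lemma in matrix mode. Therefore

$$\varepsilon_t\le\frac2\mu\min\big\{1,\ \Lambda(\bar A_t)-\Lambda(A_t)\big\}.$$

Now (4) follows from Lemma 17, because $(2r/\mu)\log256\le16r/\mu=\theta^2/4$.

The optimality condition in Step 1 is $(h_t+\bar A_t\delta_t)^\top(u-w_{t+1})\ge0$ for all $u\in\mathcal W$. Taking $u=w_t$ gives $\|\delta_t\|_{\bar A_t}^2\le-h_t^\top\delta_t$. Hence $\|\delta_t\|_{\bar A_t}\le\|h_t\|_{\bar A_t^{-1}}\le2/\sqrt\mu\le\theta/4$.

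Taking $u=u_t$ gives

$$h_t^\top(w_t-u_t)\le-h_t^\top\delta_t+e_t^\top\bar A_t\delta_t-\|\delta_t\|_{\bar A_t}^2 .$$

Since $-h_t^\top\delta_t\le\varepsilon_t+\frac12\|\delta_t\|_{\bar A_t}^2$, this proves (3). ∎

Cut $[n]$ after every round in which a shrink occurs, and call the resulting nonempty intervals *epochs*.

**Lemma 19 (one epoch).** *For an epoch $[a,b]$, define*

$$
m:=\|u_{a-1}-w_a\|_{A_a},\quad p:=\sqrt\kappa\sum_{t=a}^b\|u_t-u_{t-1}\|,\quad q:=\Big(\sum_{t=a}^b\|e_t\|_{Q_t}^2\Big)^{1/2},\quad s:=m+p+q .
$$

*Then $Z_b^+\ge0$, and $\zeta:=\sqrt{Z_b^+}$ satisfies $\zeta\le5\theta/4$. Moreover,*

$$
\sum_{t=a}^b\big(h_t^\top(w_t-u_t)-\varepsilon_t\big)\le\theta p+s\zeta-\frac{\zeta^2}2 , \tag{5}
$$

$$
\|u_b-w_{b+1}\|_{A_b^+}\le s+\zeta . \tag{6}
$$

*Proof.* For $A\succeq0$ and vectors $v,z$, let

$$
\operatorname{Gram}_A(v,z):=\begin{pmatrix}v^\top Av&v^\top Az\\ v^\top Az&z^\top Az\end{pmatrix}\succeq0 .
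$$

We follow a state $(A,v,z,\Omega)$, where $\Omega$ is a positive semidefinite $2\times2$ matrix. To each state we attach

$$
\Gamma:=\operatorname{Gram}_A(v,z)+\Omega\succeq0,\qquad \Phi:=\Gamma_{12}-\tfrac12\Gamma_{22}.
$$

At the start of each round $t\in[a,b]$, the state will satisfy

$$
A=A_t,\qquad z=z_t,\qquad v-z=u_{t-1}-w_t,\qquad \Gamma_{22}=Z_t . \tag{7}
$$

For $t=a$, take $A=A_a$, $v=u_{a-1}-w_a$, $z=0$ and $\Omega=0$. Then (7) holds, $\Gamma_{11}=m^2$ and $\Phi=0$.

Step 4 ensures that $Z_t<\theta^2$ at the start of every round. So (7) implies $\|z_t\|_{A_t}\le\theta$. We process round $t$ in four stages.

*(i) The comparator moves.* Add $\Delta:=u_t-u_{t-1}$ to $v$, so that $v=e_t+z_t$. By Lemma 17, $\|\Delta\|_{A_t}\le\sqrt\kappa\|\Delta\|$. The entry $\Gamma_{22}$ is unchanged. By the triangle inequality, $\sqrt{\Gamma_{11}}=(\|v\|_A^2+\Omega_{11})^{1/2}$ grows by at most $\sqrt\kappa\|\Delta\|$. The change in $\Phi$ is $\Delta^\top A_tz_t\ge-\theta\sqrt\kappa\|\Delta\|$.

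*(ii) Curvature is added.* Let $\tilde z:=\bar A_t^{-1}A_tz_t$ and $\omega:=\|z_t\|_{A_t}^2-\|\tilde z\|_{\bar A_t}^2$. We have $\omega\ge0$ because $\bar A_t^{-1}\preceq A_t^{-1}$. Replace $(A,v,z)$ by $(\bar A_t,\,e_t+\tilde z,\,\tilde z)$, and add $\omega$ to all four entries of $\Omega$. This keeps $\Omega\succeq0$. From $\bar A_t\tilde z=A_tz_t$ we obtain

$$
\begin{aligned}
\|\tilde z\|_{\bar A_t}^2+\omega&=\|z_t\|_{A_t}^2,\\
(e_t+\tilde z)^\top\bar A_t\tilde z+\omega&=(e_t+z_t)^\top A_tz_t,\\
\|e_t+\tilde z\|_{\bar A_t}^2+\omega&=\|e_t+z_t\|_{A_t}^2+\|e_t\|_{Q_t}^2 .
\end{aligned}
$$

So $\Gamma_{22}$, $\Gamma_{12}$ and $\Phi$ are unchanged, while $\Gamma_{11}$ grows by $\|e_t\|_{Q_t}^2$.

*(iii) The iterate moves.* Add $\delta_t$ to $z$. Now $z=z_t^+$ and $v-z=u_t-w_{t+1}$. The entry $\Gamma_{11}$ is unchanged. The entry $\Gamma_{22}$ changes by $2z_t^\top A_t\delta_t+\|\delta_t\|_{\bar A_t}^2$, so it now equals $Z_t^+$. In particular $Z_t^+\ge0$. The triangle inequality and Lemma 18 give

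$$\sqrt{Z_t^+}\le\sqrt{Z_t}+\|\delta_t\|_{\bar A_t}\le5\theta/4 .$$

The change in $\Phi$ is

$$
(e_t+\tilde z)^\top\bar A_t\delta_t-\tilde z^\top\bar A_t\delta_t-\tfrac12\|\delta_t\|_{\bar A_t}^2=e_t^\top\bar A_t\delta_t-\tfrac12\|\delta_t\|_{\bar A_t}^2 .
$$

By (3), this is at least $h_t^\top(w_t-u_t)-\varepsilon_t$.

*(iv) The cap is applied.* Replace $A=\bar A_t$ by $A_t^+$, and add $\operatorname{Gram}_{\bar A_t-A_t^+}(v,z)$ to $\Omega$. The added matrix is positive semidefinite by Lemma 17, and $\Gamma$ is unchanged. If $t<b$ there is no shrink, so (7) holds for round $t+1$.

Now consider the state after stage (iv) of round $b$. Summing the changes in $\Phi$ gives

$$
\sum_{t=a}^b\big(h_t^\top(w_t-u_t)-\varepsilon_t\big)\le\Phi+\theta p .
$$

For $x,y,c\ge0$ we have $\big((x+\sqrt y)^2+c\big)^{1/2}\le x+\sqrt{y+c}$. Applying this inductively to stages (i) and (ii) gives $\sqrt{\Gamma_{11}}\le m+p+q=s$.

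Since $\Gamma\succeq0$ and $\Gamma_{22}=\zeta^2$, we have $\Gamma_{12}\le s\zeta$. This proves (5). Finally, $\|v-z\|_A\le\sqrt{\Gamma_{11}}+\sqrt{\Gamma_{22}}\le s+\zeta$, which is (6). ∎

**Lemma 20 (a fixed cap).** *For every $\kappa>0$, DTN($\kappa$) satisfies*

$$
\sum_{t=1}^n\big(\ell_t(w_t)-\ell_t(u_t)\big)\le\frac r\beta(16L+143)+\frac{2V_n}\kappa+53P_n\sqrt{\frac{r\kappa}\beta}.
$$

*Proof.* Index the epochs, and the quantities of Lemma 19, by $j$. There are at most $J+1$ epochs. Exactly $J$ of them end in a shrink, and those have $\zeta_j\ge\theta$. Also $\sum_jp_j=\sqrt\kappa P_n$ and $m_1\le\sqrt\lambda D=\theta/8$.

A shrink divides the matrix by $256$, and hence the norm by $16$. So (6) gives $m_{j+1}\le(s_j+5\theta/4)/16$ whenever epoch $j+1$ exists. With $S:=\sum_js_j$, it follows that

$$
S\le\frac\theta8+\frac S{16}+\frac{5J\theta}{64}+\sqrt\kappa P_n+\sum_jq_j .
$$

Move $S/16$ to the left and multiply by $4\theta/3$:

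$$
\frac{5\theta}4S\le\frac{\theta^2}6+\frac5{48}J\theta^2+\frac43\theta\sqrt\kappa P_n+\frac43\theta\sum_jq_j . \tag{8}
$$

Summing (5) over the epochs and using the identity in (2) gives

$$
\sum_{t=1}^n\big(\ell_t(w_t)-\ell_t(u_t)\big)\le\sum_{t=1}^n\varepsilon_t+\theta\sqrt\kappa P_n+\frac{5\theta}4S-\frac{J\theta^2}2-4\sum_jq_j^2 .
$$

Insert (4) and (8), and use $\frac43\theta q_j-4q_j^2\le\theta^2/9$ for each epoch. The right side is then at most

$$
\frac{16rL}\beta+\frac{2V_n}\kappa+\frac73\theta\sqrt\kappa P_n+\Big(\frac16+\frac19\Big)\theta^2+\Big(\frac14+\frac5{48}+\frac19-\frac12\Big)J\theta^2 .
$$

The last bracket equals $-5/144$, so that term can be dropped. The lemma follows from $\theta^2=512r/\beta$, since $\frac5{18}\cdot512<143$ and $\frac73\sqrt{512}<53$. ∎

**Proof of Theorem 3.** Define

$$
\Psi:=(rV_n/\beta)^{1/3}P_n^{2/3},\qquad\bar\Psi:=\max\{\Psi,\ r/\beta\},\qquad\xi:=\beta\bar\Psi/r .
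$$

Then $\xi=\max\{1,(\nu P_n^2/(rD)^2)^{1/3}\}$. Since $\nu\le n$ and $P_n\le nD$, we have $1\le\xi\le n$.

Choose the integer $k$ for which $\kappa:=2^k\lambda$ equals $cV_n/\bar\Psi$ with $c\in[1/8,1/4)$. Substituting $\lambda=8r/(\beta D^2)$ gives $2^k=c\nu/(8r^2\xi)$. Hence

$$2^k\le\nu/r^2\le n,\qquad 2^{-k}\le64r^2\xi\le64r^2n .$$

So $|k|\le K$, and this copy belongs to the pool.

Because $P_n\sqrt{rV_n/\beta}=\Psi^{3/2}$, the last two terms of Lemma 20 sum to at most $(2/c+53\sqrt c)\bar\Psi$. The bracket is convex in $\sqrt c$ and is below $35$ at $c=1/8$ and $c=1/4$. Thus

$$
\sum_{t=1}^n\big(\ell_t(w_t^k)-\ell_t(u_t)\big)\le\frac r\beta(16L+143)+35\bar\Psi . \tag{9}
$$

Copy $k$ has initial weight at least $2^{-|k|}/3$. By Lemma 16 and Proposition 12,

$$
\sum_{t=1}^n\big(\ell_t(x_t)-\ell_t(w_t^k)\big)\le\frac4\beta\Big(L+\log(192r^2\xi)\Big)\le\frac r\beta(4L+27)+\bar\Psi . \tag{10}
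$$

The second inequality uses $4\log(192r^2\xi)=4\log768+8\log r+4\log(\xi/4)\le27r+\xi$.

Add (9) and (10), apply the inequality in (2), and use $\bar\Psi\le\Psi+r/\beta$. This gives $R_n(u_{1:n})\le\frac r\beta(20L+206)+36\Psi$. ∎

## Appendix C. Proofs for Sections 3, 5 and 6

**Proof of Corollary 5.** Let $x,y\in\mathcal W$ have subgradients $g_x,g_y$ of norm at most $G$. Strong convexity gives

$$H\|x-y\|^2\le(g_x-g_y)^\top(x-y)\le2G\|x-y\| .$$

So A1 holds with $D=2G/H$. Since $\beta\|g_t\|^2\le H$ and $\beta GD=1$, A2 holds in scalar mode. Also $(\beta D)^{-2}=G^2$, so $V_n\le nG^2$. Apply Theorem 3, noting that $36\cdot2^{1/3}<46$. ∎

**Proof of Theorem 1.** The losses are $2$-strongly convex, and their derivatives are bounded by $2(Y+B)$ on $[-B,B]$. Apply Corollary 5 and Remark 4. ∎

**Proof of Corollary 7.** Applying the inequality above to two points that differ in one coordinate gives $2B\le2G_\infty/H$. Define

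$$\phi_{t,i}(x):=g_t[i]\,(x-x_t[i])+\frac H2(x-x_t[i])^2 .$$

Strong convexity gives $f_t(x_t)-f_t(u_t)\le\sum_i\big(\phi_{t,i}(x_t[i])-\phi_{t,i}(u_t[i])\big)$.

For each $i$, the losses $\phi_{t,i}$ satisfy A1 and A2 on $[-B,B]$ with $G=G_\infty$, $D=2G_\infty/H$ and $\beta=H/(2G_\infty^2)$. Here we use that A1 bounds the gradient only at the played point. By Theorem 3, coordinate $i$ obeys the bound of Corollary 5 with its own path length $C[i]$. Sum over $i$ and use Hölder's inequality, $\sum_iC[i]^{2/3}\le d^{1/3}C_n^{2/3}$.

For a closed convex subset $\mathcal W$ of the box we use the reduction of [6], as in [4]. Run the box learner on

$$F_t(x):=f_t(x)+G_\infty\min_{w\in\mathcal W}\|x-w\|_1 ,$$

and play a point $\hat x_t\in\mathcal W$ nearest to $x_t$ in $L_1$ norm. The function $F_t$ is $H$-strongly convex, with subgradients bounded by $2G_\infty$ in $L_\infty$ norm. Since $f_t(\hat x_t)\le F_t(x_t)$ and $F_t=f_t$ on $\mathcal W$, the regret bound carries over. ∎

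**Proof of Corollary 8.** We have $D\ge D_0$ and $\beta GD=1$. So A1 holds, and A2 holds by Proposition 13. Again $V_n\le nG^2$. Apply Theorem 3 with $r=d$. ∎

## Appendix D. Proofs for Section 7

**The hard losses.** Place the origin at the midpoint of a diameter of $\mathcal W$, and take the first coordinate axis along that diameter. Let $\mathbf e_i$ denote the coordinate vectors. By the parallelogram law, $\|x\|\le\sqrt3D/2$ on $\mathcal W$. In both classes, $\mathcal W$ contains every vector of norm at most $D/2$ that is supported on the first $r$ coordinates.

Put $H:=\alpha G^2$ and $\tau:=G/(8H)$, and note that $HD\le G$. For a sign $\sigma$ and an index $i\le r$, we use the losses

$$
\text{(SC)}\quad\frac H2\|x-\tau\sigma\mathbf e_1\|^2,\qquad\qquad\text{(EC)}\quad\frac H2(x[i]-\tau\sigma)^2 .
$$

Their gradients have norm at most $H(\sqrt3D/2+\tau)<G$. The first loss is $H$-strongly convex. The second has Hessian $\alpha G^2\mathbf e_i\mathbf e_i^\top\succeq\alpha\nabla f\nabla f^\top$, so it is $\alpha$-exp-concave.

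All comparators below are supported on the first $r$ coordinates. Against them, the regret under the first loss is at least the regret under the second with $i=1$. It therefore suffices to analyse the second.

**Lemma 21 (moving comparators).** *Let $k\le r$ and $m$ be positive integers with $km\le n$. Let $0<a\le1$ satisfy $(m-1)a\le p$ and $a^2N\le k^2m$. Then $\alpha\mathfrak R_n(P)\ge a\sqrt{Nm}/512$.*

*Proof.* Split $[n]$ into $km$ consecutive cells, each of length at least $\lfloor n/(km)\rfloor\ge n/(2km)$. Group them into $m$ consecutive blocks of $k$ cells. In the $i$-th cell of each block, use coordinate $i$ and independent uniform signs $\sigma_t$.

Let $\rho:=aD/(16\sqrt k)$. The comparator is constant on each block. For $i\le k$, its $i$-th coordinate is $\pm\rho$, with the sign of $\sum\sigma_t$ over the $i$-th cell of that block. Its other coordinates are zero. It has norm $aD/16$, so it lies in $\mathcal W$, and its path length is at most $(m-1)aD/8\le P$.

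Up to an additive constant, the loss in round $t$ is $\frac H2x[i]^2-\frac G8\sigma_tx[i]$. For the learner this has nonnegative expectation. By Khintchine's inequality, a sum of $l$ independent uniform signs has expected absolute value at least $\sqrt{l/2}$. So the expected regret is at least

$$
\frac G{16}\rho\sqrt{nkm}-\frac H2n\rho^2=\frac1\alpha\Big(\frac{a\sqrt{Nm}}{256}-\frac{a^2N}{512k}\Big)\ge\frac{a\sqrt{Nm}}{512\,\alpha}.
$$

The last step uses $a\sqrt N\le k\sqrt m$. ∎

**Lemma 22 (a fixed comparator).** *If $N\ge r^2$, then $\alpha\mathfrak R_n(0)\ge\frac{3r}{512}\log\big(1+\frac N{60r^2}\big)$.*

*Proof.* Let $b:=\alpha GD/(2\sqrt r)\le1/2$. Draw $\vartheta_1,\dots,\vartheta_r$ independently from the density in Proposition 15. Visit the first $r$ coordinates cyclically, and on each visit to coordinate $i$ draw a fresh sign with mean $\vartheta_i$. The comparator $u=\tau\sum_i\vartheta_i\mathbf e_i$ has norm at most $\tau b\sqrt r=D/16$, so it lies in $\mathcal W$.

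The expected regret in a round that visits coordinate $i$ is

$$
\frac H2\,\mathbb E(x_t[i]-\tau\vartheta_i)^2=\frac1{128\alpha}\,\mathbb E\big(x_t[i]/\tau-\vartheta_i\big)^2 .
$$

The signs seen on other coordinates are independent of $\vartheta_i$ and of its signs, so Proposition 15 applies. Since $n\ge N\ge r^2$, each coordinate is visited at least $l:=\lfloor n/r\rfloor\ge n/(2r)$ times. The total expected regret is therefore at least

$$
\frac r{128\alpha}\sum_{j=0}^{l-1}\frac1{4j/3+\pi^2/b^2}\ge\frac{3r}{512\alpha}\log\Big(1+\frac{4lb^2}{3\pi^2}\Big).
$$

To finish, use $lb^2\ge N/(8r^2)$ and $6\pi^2<60$. ∎

**Proof of Theorem 10.** We start with the lower bound. Note that $N\le n$ and $p\le n$.

*Case 1: $N\le r^2(1+p)$.* Take

$$m=\min\{n,\lfloor1+p\rfloor\},\qquad k=\max\big\{1,\lfloor\sqrt{N/(1+p)}\rfloor\big\},\qquad a=1/3 .$$

Then $(1+p)/2\le m\le1+p$ and $\frac12\sqrt{N/(1+p)}\le k\le r$. Hence $k^2m\ge N/8\ge a^2N$ and $(m-1)a\le p$. If $k=1$, then $km\le n$ directly. Otherwise $km\le k^2(1+p)\le N\le n$. Lemma 21 gives $\alpha\mathfrak R_n(P)=\Omega(\sqrt{N(1+p)})$.

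*Case 2: $N>r^2(1+p)$.* Lemma 22 gives $\alpha\mathfrak R_n(P)=\Omega(r\log(e+N/r^2))$. Let $\xi:=(Np^2/r^2)^{1/3}$, so that $(rN)^{1/3}p^{2/3}=r\xi$ and $\xi\le N/r^2$. If $\xi<1$, then $r\xi$ is below the logarithmic term and we are done.

If $\xi\ge1$, take $k=r$, $m=\lfloor\xi\rfloor$ and $a=r\sqrt{m/N}$. Then $a\le1$, $km\le N/r\le n$, $a^2N=k^2m$ and $ma\le r\xi^{3/2}/\sqrt N=p$. Lemma 21 gives $\alpha\mathfrak R_n(P)\ge rm/512\ge r\xi/1024$. The larger of the two lower bounds is at least half their sum, which completes this case.

For the upper bound, A2 holds in both classes with $\beta=\alpha/8$. For (SC) this is immediate. For (EC) it follows from Proposition 13 and $\alpha GD\le1$.

Run Ader on the surrogates $\ell_t$. They are determined by $x_t$ and $g_t$, so no further gradient query is needed. They are convex, with gradients bounded by $2G$. By Proposition 14, Ader's regret on them is $O(\alpha^{-1}\sqrt{N(1+p)})$.

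Suppose $N\ge1$. Add Ader to the pool of EW-DTN with initial weight $1/2$, and halve the other initial weights. By Proposition 12 and (2), the resulting learner obeys both Ader's bound and the bound of Theorem 3, up to an additive $(4/\beta)\log2=O(1/\alpha)$. This term is absorbed, because both entries of the minimum are at least $1$. Moreover $\beta^2D^2V_n\le\max\{N/64,1\}\le N$. So the bound of Theorem 3 is at most a constant times $\alpha^{-1}$ times the second entry.

Suppose $N<1$. Play Ader's proposals alone. We have $\sqrt{N(1+p)}\le1+\sqrt{Np}\le2+N^{1/3}p^{2/3}$, so the first entry is at most twice the second. Ader's bound therefore suffices. ∎
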